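# Pulling the Airy Coulomb gas crystallizes the noise of the stochastic Airy operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\beta>0$, we determine the local form of the white noise in the stochastic Airy operator when a linear wall forces the spectrum into a large deviation. If the wall pushes, as it does in the lower tail of the KPZ equation, the rescaled noise is locally constant. If it pulls, the noise becomes a chain of equally spaced $\mathrm{sech}^2$ wells with a uniform phase and an explicit, slowly varying period. The same crystal forms when the sum of the $k$ lowest eigenvalues is conditioned to fall below its typical value by a fixed fraction. The pulled rate functions are closed expressions in the Eisenstein series $E_2$, and the pulled free energy joins the KPZ one through an essential singularity. For Lipschitz walls whose equilibrium problems are regular with finitely many bands, the noise concentrates on tori of finite-gap potentials, and every such torus occurs. All limits of the noise concern local statistics averaged over the macroscopic position.

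---

The Airy$_\beta$ point process can be viewed as an infinite Coulomb gas. Up to a reflection, it is also the spectrum $\Lambda_1<\Lambda_2<\cdots$ of the stochastic Airy operator [2]
$$\mathcal H_\beta=-\partial_x^2+x+\tfrac{2}{\sqrt\beta}B'(x)$$
on the half-line, with a Dirichlet condition at $0$.

Corwin, Ghosal, Krajenbrink, Le Doussal and Tsai [1] used the first description to compute the lower tail of the KPZ equation. They placed the gas in the potential $A(a_0-a)_+$, with $A,a_0\ge0$, and found the minimal energy
$$\Sigma_0(A,a_0)=\frac{4A}{15\pi^6}(A^2+\pi^2a_0)^{5/2}-\frac{4A^6}{15\pi^6}-\frac{2A^4a_0}{3\pi^4}-\frac{A^2a_0^2}{2\pi^2}.\tag{1}$$
The KPZ rate function, first predicted in [3], is $\Phi_-(z)=\Sigma_0(1,-z)$. The optimal density in [1] behaves like $-\frac{A}{2\pi^2}\log|a-a_0|$ near $a_0$, so it would be negative there if $A$ were negative. Which realizations of $B'$ produce the optimal density, and what do they become when the wall changes sign?

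For $A>0$, Tsai [4] proved (1) by showing that a slowly varying drift of $B$ is optimal. Krajenbrink and Le Doussal [5] took such a drift as an ansatz for a class of pushing walls. They noted that the pulled side was outside their analysis. They expected the support to split there, as in the non-rigorous bulk calculation of Grabsch, Majumdar and Texier [6], who found a transition of infinite order. Zhong [7] proved a large deviation principle for the empirical spectral measure when $\beta$ is an integer, which says nothing about the noise. Optimal noise profiles for individual eigenvalues at large $\beta$ are computed in [8].

In this Letter we (i) identify the conditioned noise for both signs of $A$, and show that for $A<0$ it oscillates on the scale of the wavelength, (ii) evaluate the pulled rate functions, and (iii) relate the support of the gas to the noise for a class of general walls. The mechanism is the Peierls instability [9]. It is classical that Lamé potentials solve the deterministic Peierls problem [10]. Our results concern the random operator, and the tool is a sum rule in which the Coulomb-gas density multiplies the Lyapunov exponent.

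**Setting.** Fix $\beta>0$. The numbers $\lambda_i=t^{-2/3}\Lambda_i$ are the eigenvalues of
$$H_t=-\partial_y^2+y/t+W_t'(y),\qquad W_t(y)=\tfrac{2}{\sqrt\beta}\,t^{-1/3}B(t^{-1/3}y).$$
The Brownian motion $W_t$ has variance $4/(\beta t)$ per unit length. We call $x=y/t$ the macroscopic position.

A *wall* is a Lipschitz function $f$ that vanishes on a right half-line. It defines
$$Z_t(f)=\mathbb E\,e^{-\frac\beta2t\sum_if(\lambda_i)},\qquad d\mathbb Q_t^f=Z_t(f)^{-1}e^{-\frac\beta2t\sum_if(\lambda_i)}\,d\mathbb P .$$

A *test function* is a bounded continuous function $\Psi$ on $[0,\infty)\times C[0,r]$, for some $r$, that vanishes when its first argument is large. Put
$$\Psi_t=\int_0^\infty\Psi\big(x,\,W_t(tx+\cdot)-W_t(tx)\big)\,dx .$$
Brackets $\langle\cdot\rangle$ denote the mean over $y\in\mathbb R$. For a quasi-periodic potential $V$, let $\langle\Psi_x\rangle_V$ be the mean of $\Psi(x,\int_y^{y+\cdot}V)$.

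We say that *the noise follows* $(V_x)_{x\ge0}$ under $\mathbb Q_t$ if, for every test function and every $\varepsilon>0$, there is $c>0$ such that for large $t$
$$\mathbb Q_t\Big(\Big|\Psi_t-\int_0^\infty\langle\Psi_x\rangle_{V_x}dx\Big|>\varepsilon\Big)\le e^{-ct^2}.$$
In words, the noise seen from a random point near $tx$ looks like a uniformly shifted copy of $V_x$.

**The crystal and its rate function.** For $s>0$ set
$$P(s)=E_2(e^{-s})=1-24\sum_{n\ge1}\frac{n}{e^{ns}-1},\qquad \mathcal E(s)=\frac{sP'(s)-P(s)}{12},$$
$$V^s(y)=-\frac12\sum_{n\in\mathbb Z}\mathrm{sech}^2\frac{y-ns}{2}.$$
We have $P'>0$ and $P''<0$, and $\mathcal E$ decreases from $+\infty$ to $-1/12$.

**Theorem 1.** *Let $f(a)=A(a_0-a)_+$ with $a_0\in\mathbb R$. Under $\mathbb Q^f_t$ the noise follows the potentials below.*

*(a) If $A>0$, then $V_x$ is the constant $\frac{2A^2}{\pi^2}\big(\sqrt{1+\pi^2(a_0-x)_+/A^2}-1\big)$.*

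*(b) If $A=-\alpha<0$, then $V_x=0$ for $x\ge a_0+\alpha^2/12$. For smaller $x$,*
$$V_x(y)=\alpha^2\,V^{s(x)}(\alpha y),\qquad\text{where}\quad \alpha^2\mathcal E(s(x))=a_0-x .$$

The constant in (a) is the drift found in [4]. In (b) all wells have the same shape, and only their spacing depends on $x$.

**Theorem 2.** *For the same wall, $\Sigma(A,a_0)=-\lim_{t\to\infty}\frac{2}{\beta t^2}\log Z_t(f)$ exists. If $A=-\alpha<0$, it vanishes for $a_0\le-\alpha^2/12$, and otherwise*
$$\Sigma(-\alpha,a_0)=-\frac{\alpha^6}{288}\Big[sP'^2-\frac25\big(P''+PP'\big)\Big],\qquad \alpha^2\mathcal E(s)=a_0 .\tag{2}$$
*For $a_0>0$, the function $\Sigma$ equals $\Sigma_0$ when $A\ge0$. It is infinitely differentiable but not analytic at $A=0$, and*
$$\Sigma(A,a_0)-\Sigma_0(A,a_0)\sim\frac{4A^2a_0^2}{\pi^2}\,e^{-4-4\pi\sqrt{a_0}/|A|}\qquad(A\uparrow0).\tag{3}$$

Replacing $P$ in (2) by $12/s-4\pi^2/s^2$, its expansion at the cusp $s=0$, gives exactly (1). The KPZ rate function is thus the perturbative part of a quasimodular expression. Elliptic formulas of a similar kind solve the matrix model of [11].

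The crystal also forms under a hard conditioning. Define
$$\sigma(s)=\frac1{20}\Big(\frac{12}{P'}\Big)^{2/3}\Big(\frac{2P''}{P'}-3P\Big),\qquad \mathcal I(s)=\frac s2+\frac{PP'-P''}{P'^2}.$$

**Corollary 3.** *The function $\sigma$ decreases strictly from $\frac35(3\pi/2)^{2/3}$ to $-\infty$. For each $s>0$,*
$$\lim_{k\to\infty}\frac1{k^2}\log\mathbb P\big(\Lambda_1+\dots+\Lambda_k\le\sigma(s)k^{5/3}\big)=-\frac\beta2\,\mathcal I(s).$$
*Conditionally on this event, the noise follows the crystal of Theorem 1(b), with $t=k$, $\alpha=(12/P'(s))^{1/3}$ and $a_0=\alpha^2\mathcal E(s)$.*

The value $\frac35(3\pi/2)^{2/3}k^{5/3}$ is the typical size of the sum. The limiting crystal has $k\int\alpha\,s(x)^{-1}dx=k$ wells, one for each conditioned eigenvalue.

**General walls.** Write $\kappa=\sqrt{-\lambda}$, with positive real part. A *finite-band set* has the form
$$S=[b_1,b_2]\cup\dots\cup[b_{2n+1},\infty),\qquad b_1<\dots<b_{2n+1}.$$
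Put $R(\lambda)=\prod_i(b_i-\lambda)$. Let $\mathcal T(S)$ be the set of bounded potentials on $\mathbb R$ whose diagonal Green function is
$$\frac{\prod_{j=1}^n(\zeta_j(y)-\lambda)}{2\sqrt{R(\lambda)}},\qquad\zeta_j(y)\in[b_{2j},b_{2j+1}].$$
These are the *finite-gap potentials*. We use three classical facts about them [12, 13].

- $\mathcal T(S)$ is an $n$-torus of smooth quasi-periodic potentials with spectrum $S$, on which translation is a linear flow. It consists of the constant $b_1$ if $n=0$, and of the translates of a Lamé potential if $n=1$.
- Let $N_V$ be the integrated density of states and $\gamma_V$ the Lyapunov exponent. Then $\gamma_V\ge0$ is continuous on $\mathbb C$, vanishes exactly on $S$, and satisfies $\Delta\gamma_V=2\pi\,dN_V$. On $\mathbb R$, $\gamma_V-i\pi N_V$ is the boundary value of a function $\Theta_V$ holomorphic in the upper half-plane $\mathbb C_+$, which depends only on $S$. Near infinity, $\Theta_V$ is a convergent real series in odd powers of $\kappa$:
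$$\Theta_V=\kappa+\tfrac12\langle V\rangle\kappa^{-1}-\tfrac18\langle V^2\rangle\kappa^{-3}+\cdots .\tag{4}$$
- Finite-gap potentials of period $L$ are dense in $L^2[0,L]$.

Call a wall $f$ *regular with support $S$* if there is a function $G$, holomorphic in $\mathbb C_+$ and continuous up to $\mathbb R$ apart from finitely many logarithmic singularities, such that:

1. near infinity, $G=\kappa+\frac12\chi\kappa^{-3}+\cdots$ is a convergent real series in odd powers of $\kappa$;
2. $\mu=-\pi^{-1}\mathrm{Im}\,G$ is positive almost everywhere on $S$ and zero off $S$;
3. $U(a)=2\int_a^\infty\mathrm{Re}\,G$ satisfies $U+f=0$ on $S$, and $U+f>0$ at all but finitely many other real points.

Let $\mu_{\rm Airy}=\pi^{-1}\sqrt{a_+}$. Cauchy's formula gives $\int(\mu-\mu_{\rm Airy})=0$ and
$$U(a)=\tfrac43(-a)_+^{3/2}-2\int\log|a-a'|\,(\mu-\mu_{\rm Airy})(a')\,da' .$$
Condition 3 is therefore the equilibrium condition for the Coulomb gas of [1] in the potential $f$.

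**Theorem 4.** *Let $f$ be a wall. Suppose that for almost every $x\ge0$ the wall $f_x=f(\cdot+x)$ is regular, with support $S_x$ and constant $\chi_x$. Then*
$$-\frac2{\beta t^2}\log Z_t(f)\to\int_0^\infty\chi_x\,dx .$$
*For every test function and $\varepsilon>0$, there is $c>0$ such that for large $t$*
$$\mathbb Q^f_t\Big(\Psi_t>\int_0^\infty\sup_{V\in\mathcal T(S_x)}\langle\Psi_x\rangle_V\,dx+\varepsilon\Big)\le e^{-ct^2}.\tag{5}$$
*If translation on $\mathcal T(S_x)$ has a dense orbit for almost every $x$, the noise follows any choice of $V_x\in\mathcal T(S_x)$. This condition is automatic when there is at most one gap.*

Section C.4 shows that every finite-band set occurs as some $S_x$. The appearance of these tori parallels the zero-dispersion limit of KdV and the recurrence coefficients of multi-cut orthogonal polynomials [14].

**The sum rule.** For a finite-gap potential $V$, define
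$$\mathcal F(f,V)=\tfrac14\langle V^2\rangle+\int f\,dN_V .$$
If $f$ is regular, then
$$\mathcal F(f,V)=\chi+2\int\gamma_V\,\mu\,da+\int(U+f)\,dN_V .\tag{6}$$
This belongs to the family of trace formulas of Zakharov and Faddeev, and of sum rules for random matrices [15].

To prove (6), put $\Omega=G\Theta_V+\lambda-\frac12\langle V\rangle$. By (4) and condition 1,
$$\Omega=\big(\tfrac18\langle V^2\rangle-\tfrac12\chi\big)\lambda^{-1}+O(\lambda^{-2}).$$
On the real axis, $\mathrm{Im}\,\Omega=\pi(\frac12U'N_V-\mu\gamma_V)$, which has compact support. Integrating $\Omega$ around a large half-disc gives
$$\tfrac12\chi-\tfrac18\langle V^2\rangle=\int\big(\tfrac12U'N_V-\mu\gamma_V\big)\,da .$$
An integration by parts yields (6).

Both integrals in (6) are nonnegative, and both vanish for $V\in\mathcal T(S)$. Hence $\min_V\mathcal F(f,V)=\chi$. A gap in the support of the gas is thereby a gap in the spectrum of the optimal potential.

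Two more statements are needed. They are proved in Sections A and B.

**Proposition 5.** *For every wall $f$ and test function $\Psi$,*
$$\lim_{t\to\infty}\frac2{\beta t^2}\log\mathbb E\,e^{\frac\beta2[t^2\Psi_t-t\sum_if(\lambda_i)]}=\int_0^\infty\sup_V\big[\langle\Psi_x\rangle_V-\mathcal F(f_x,V)\big]\,dx .$$
*The supremum is over finite-gap potentials, and it is unchanged if restricted to periodic ones. For periodic $V$ we have $\mathcal F(f,V)\ge\frac18\langle V^2\rangle-C$, with $C$ depending only on $f$.*

**Proposition 6.** *Let $f$ be regular with support $S$. Let $V_m$ be periodic finite-gap potentials with $\mathcal F(f,V_m)\to\chi$. Then, for every test function and every $x$,*
$$\limsup_m\,\langle\Psi_x\rangle_{V_m}\le\sup_{V\in\mathcal T(S)}\langle\Psi_x\rangle_V .$$

*Proof of Theorem 4.* Let $p_\delta(x)$ be the supremum in Proposition 5 for the test function $\delta\Psi$. By (6), $p_0(x)=-\chi_x$, which gives the limit of $\log Z_t$.

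Write $\overline\Psi(x)$ for the supremum in (5). For $\delta>0$, testing with $V\in\mathcal T(S_x)$ gives $(p_\delta-p_0)/\delta\ge\overline\Psi(x)$. Next choose a periodic $V_\delta$ within $\delta^2$ of the supremum $p_\delta(x)$. Then
$$\mathcal F(f_x,V_\delta)\le\chi_x+O(\delta),\qquad (p_\delta-p_0)/\delta\le\langle\Psi_x\rangle_{V_\delta}+\delta .$$
By Proposition 6, $(p_\delta-p_0)/\delta\to\overline\Psi(x)$ as $\delta\downarrow0$.

These quotients are uniformly bounded and vanish for large $x$. So for some $\delta>0$,
$$\int(p_\delta-p_0)\,dx\le\delta\Big(\int\overline\Psi\,dx+\frac\varepsilon2\Big).$$
Markov's inequality for $e^{\beta\delta t^2\Psi_t/2}$ now gives (5). A linear flow with a dense orbit is uniquely ergodic, so the last assertion follows by applying (5) to $\pm\Psi$. ∎

Section C checks that linear walls are regular and computes $S_x$ and $\chi_x$, which proves Theorems 1 and 2. Section D proves Corollary 3.

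**Scope and summary.** The support of the Coulomb gas in the shifted wall $f_x$ is the spectrum of the potential that the noise imitates at position $x$. A pushing linear wall leaves one band, and the noise stays flat. A pulling one opens a gap, and the noise becomes periodic. We do not treat irregular walls or the correlation of the phase between distant points. The results concern the operator $\mathcal H_\beta$, and make no claim about the space-time noise of the KPZ equation.

---

# Supplementary Material

## A) Localization: proof of Proposition 5

Cutting the half-line into boxes follows [4]. Here the boxes have a fixed length $L$ in the variable $y$, and $L\to\infty$ after $t\to\infty$. Suppose that $f=0$ on $[a_1,\infty)$ and $|f'|\le M$. Take $L\ge r+1$. The constants $C,c$ do not depend on $L$, $t$ or $x$.

### A.1) Estimates in one box

For $W\in C[0,L]$ with $W(0)=0$, consider the form
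$$q_W(\psi)=\int_0^L\psi'^2+W(L)\psi(L)^2-\int_0^LW\,(\psi^2)' .$$
We use it on $H^1$ (Neumann) and on $H^1_0$ (Dirichlet). Let $n^N_W$ and $n^D_W$ be the eigenvalue counting functions, so that $0\le n_W^N-n_W^D\le2$. Put $T^\bullet_W(E)=\int_{-\infty}^En^\bullet_W$. By the min–max principle, the eigenvalues and $T^\bullet_W$ are continuous in $W$ for the uniform norm.

**Lemma 7.** *If $\|W-\int_0^\cdot V\|_\infty\le1$, the lowest Neumann eigenvalue is at least $-C(1+\|V\|_2^{4/3})$, and*
$$T^N_W(E)\le C\int_0^L(E+C-V)_+^{3/2}\,dy .$$

*Proof.* For $L\ge1$ we have $\|\psi\|_\infty^2\le\|\psi\|_2^2+2\|\psi\|_2\|\psi'\|_2$. It follows that
$$q_W(\psi)\ge\tfrac12\|\psi'\|_2^2+\int(V-C)\psi^2 .$$
The first claim follows from this and $|\int V\psi^2|\le\|V\|_2\|\psi\|_2\|\psi\|_\infty$.

For the second, extend $\psi$ by reflection to $[-1,L+1]$ and cut it off linearly. This gives $\tilde\psi\in H^1(\mathbb R)$ with
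$$\|\tilde\psi\|_2^2\le3\|\psi\|_2^2,\qquad\|\tilde\psi'\|_2^2\le C\|\psi\|_{H^1}^2 .$$
Put $w=(E+C-V)_+\mathbf 1_{[0,L]}$, with $C$ enlarged if necessary. Then
$$q_W(\psi)-E\|\psi\|_2^2\ge c\|\tilde\psi'\|_2^2-\int w\tilde\psi^2 .$$
Min–max gives $T_W^N(E)\le3\,\mathrm{Tr}(-c\,\partial^2-w)_-$. The Lieb–Thirring inequality on the line [16] bounds this trace by $C\int w^{3/2}$. ∎

Consequently, for each $\delta>0$ there is $C_\delta$ such that
$$T^N_W(E)\le\delta\|V\|_2^2+C_\delta L\,\mathbf 1_{\{E>-C_\delta\}}\qquad(E\le a_1).\tag{7}$$

Let $\rho(W)$ be the infimum of $\|V\|_2$ over all $V$ allowed in Lemma 7. For large $t$, the event $\{\sup_{[0,L]}|W_t|\le1\}$ has probability at least $\frac12$. Borell's Gaussian isoperimetric inequality [17] then gives
$$\mathbb P(\rho(W_t)>u)\le e^{-\beta tu^2/8}.$$
Combine this with (7). For every fixed $K$ and $L$,
$$\log\mathbb E\,e^{KtT^N_{W_t}(a_1)}=O(t).\tag{8}$$
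For large $x$, Lemma 7 shows that $T^N_W(a_1-x)=0$ unless $\rho(W)\ge cx^{3/4}$. By (7) and Cauchy–Schwarz, there is $X$ independent of $L$ such that
$$\mathbb E\,e^{\beta MtT^N_{W_t}(a_1-x)}\le1+Ce^{-ctx^{3/2}}\qquad(x\ge X).\tag{9}$$
We take $X$ so large that also $\Psi(x,\cdot)=0$ for $x\ge X$.

### A.2) Bracketing

Put $h=L/t$ and $x_j=jh$. The paths $W^j=W_t(jL+\cdot)-W_t(jL)$ on $[0,L]$ are independent and identically distributed.

By [2], the $\lambda_i$ are the min–max values of the form of $H_t$, and compactly supported functions are dense in its form domain. Therefore
$$\sum_jn^D_{W^j}(a-x_j-h)\le\#\{i:\lambda_i<a\}\le\sum_jn^N_{W^j}(a-x_j).$$
Also, $-\sum_if(\lambda_i)=\int f'(a)\,\#\{i:\lambda_i<a\}\,da$. Define
$$\begin{aligned}\phi^\pm(x,h,W)={}&\int_0^{L-r}\Psi\big(x+hy/L,\,W(y+\cdot)-W(y)\big)\,dy+\int f'(a+x)\,n^N_W(a)\,da\\&\pm M\big[T_W^N(a_1-x)-T_W^D(a_1-x-h)\big].\end{aligned}$$
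Then $t\Psi_t-\sum_if(\lambda_i)$ lies between the two sums $\sum_j\phi^\pm(x_j,h,W^j)$, up to a deterministic error of at most $C(1+t/L)$. The error comes from the last $r$ units of each box.

The functions $\phi^\pm$ are jointly continuous, and
$$|\phi^\pm|\le2MT^N_W(a_1-x)+CL\,\mathbf 1_{\{x<X\}}.$$

### A.3) The two limits

First let $t\to\infty$ with $L$ fixed. We apply Schilder's theorem and Varadhan's lemma [18], whose moment condition is supplied by (8):
$$\frac2{\beta t}\log\mathbb E\,e^{\frac\beta2t\phi^\pm(x,h,W_t)}\longrightarrow Lp_L^\pm(x):=\sup_{V\in L^2[0,L]}\Big[\phi^\pm\big(x,0,\textstyle\int_0^\cdot V\big)-\frac14\|V\|_2^2\Big].$$
The same argument applies along any convergent sequence of values of $x$, so the convergence is uniform on $[0,X]$.

By (9) and Jensen's inequality, the boxes with $x_j\ge X$ contribute $o(1)$ in total to the logarithm of the expectation. By (7), after enlarging $X$, we have $p^\pm_L=0$ beyond $X$ and $|p_L^\pm|\le C$ everywhere. By independence, the lower and upper limits in Proposition 5 lie between $\int p_L^--C/L$ and $\int p_L^++C/L$.

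Now let $L\to\infty$. By (7), the supremum defining $p_L^+$ may be restricted to $\|V\|_2^2\le CL$. For such $V$, Lemma 7 and $n^N-n^D\le2$ give
$$T^N(a_1-x)-T^D(a_1-x)\le CL^{2/3}.$$
By density and continuity, we may also take $V$ to be finite-gap with period $L$. Bracketing of the periodic operator gives $n^D\le LN_V\le n^N$. Hence
$$p_L^+(x)\le\sup_{V\text{ periodic}}\big[\langle\Psi_x\rangle_V-\mathcal F(f_x,V)\big]+CL^{-1/3}.$$

Conversely, fix any finite-gap $V$ and restrict it to $[0,L]$. Both $n^N/L$ and $n^D/L$ converge to $N_V$, so
$$\liminf_Lp_L^-(x)\ge\langle\Psi_x\rangle_V-\mathcal F(f_x,V).$$
Since $p_L^-\le p_L^+$, the two suprema agree and both $p_L^\pm$ converge to them. Dominated convergence gives the stated limit.

The lower bound on $\mathcal F$ follows from (7) and $LN_V\le n^N$, with $L$ a multiple of the period. ∎

## B) Near-minimizers are finite-gap: proof of Proposition 6

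The argument adapts Kotani's method [19] to a sequence of periodic potentials. We pass to subsequences freely, starting with one that attains the upper limit. Write $\lambda=a+i\eta$. By Proposition 5 and (6),
$$\langle V_m^2\rangle\le C,\qquad\int\gamma_{V_m}\mu\to0,\qquad\int(U+f)\,dN_{V_m}\to0 .$$

### B.1) The limiting Lyapunov exponent

Gronwall's inequality gives $0\le\gamma_{V_m}\le C(1+|\lambda|)$. So $\gamma_{V_m}$ converges in $\mathbb C_+$, together with its derivatives, to a harmonic function $\gamma$.

On compact subsets of $S$ we have $\gamma_{V_m}\to0$ in measure. Poisson's formula in half-discs shows that $\gamma$ vanishes continuously on the interior of $S$. It therefore extends across that set as a harmonic function that is odd in $\eta$.

Near a real point where $U+f>0$, the Riesz measure $dN_{V_m}$ tends to zero. There $\gamma$ extends as a harmonic function that is even in $\eta$. The finitely many other points off $S$ are removable, since $\gamma$ is locally bounded.

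Thus, locally uniformly in $a$,
$$\begin{aligned}&\partial_\eta\gamma=O(1),\quad\gamma/\eta-\partial_\eta\gamma=O(\eta^2)&&(a\in\operatorname{int}S),\\&\partial_\eta\gamma=O(\eta)&&(a\notin S).\end{aligned}\tag{10}$$

### B.2) Two averages of the Green function

Let $V$ be periodic and $\eta>0$. Let $\psi_\pm$ be the solutions that decay at $\pm\infty$. The Weyl functions $m_\pm=\pm\psi_\pm'/\psi_\pm$ are periodic in $y$. They are Herglotz in $\lambda$, meaning that they map $\mathbb C_+$ holomorphically to itself. The diagonal Green function is $\Gamma=-1/(m_++m_-)$.

The Riccati equation gives
$$\pm(\log\mathrm{Im}\,m_\pm)'=-\eta/\mathrm{Im}\,m_\pm-2\,\mathrm{Re}\,m_\pm .$$
Averaging over a period gives $\langle1/\mathrm{Im}\,m_\pm\rangle=2\gamma_V/\eta$. We also have $\langle\Gamma\rangle=-\Theta_V'$ [12], so
$$\langle\mathrm{Im}\,\Gamma\rangle=\partial_\eta\gamma_V .\tag{11}$$
Next,
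$$\frac{|\Gamma|^2}{\mathrm{Im}\,\Gamma}=\frac1{\mathrm{Im}(m_++m_-)}\le\frac14\Big(\frac1{\mathrm{Im}\,m_+}+\frac1{\mathrm{Im}\,m_-}\Big).$$
Average this and subtract (11). We obtain $\langle(\mathrm{Re}\,\Gamma)^2/\mathrm{Im}\,\Gamma\rangle\le\gamma_V/\eta-\partial_\eta\gamma_V$. By Cauchy–Schwarz,
$$\langle|\mathrm{Re}\,\Gamma|\rangle^2\le\partial_\eta\gamma_V\,\big(\gamma_V/\eta-\partial_\eta\gamma_V\big).\tag{12}$$

### B.3) Identification of the limit

Shift $V_m$ by a uniform fraction of its period. The bound on $\langle V_m^2\rangle$ makes the primitives of these stationary potentials tight in $C(\mathbb R)$. Any limit has a derivative $V\in L^2_{\rm loc}$.

Solutions of the eigenvalue equation depend continuously on the primitive $W$, as one sees in the variables $(\psi,\psi'-W\psi)$. The numbers $m_\pm(i,0)$ lie in the Weyl discs of $[0,1]$ and $[-1,0]$. These discs stay in a compact subset of $\mathbb C_+$ while $\|V_m\|_{L^2[-1,1]}$ is bounded. Hence the Herglotz functions $m_\pm(\cdot,0)$ are tight as well.

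We obtain a stationary limit $(V,m_\pm,\Gamma)$ in which $m_\pm$ and $\Gamma$ are Herglotz for each $y$. The function $\Gamma$ is a product of two solutions with unit Wronskian, so
$$\Gamma'^2-2\Gamma\Gamma''+4(V-\lambda)\Gamma^2=1,\tag{13}$$
where primes are $y$-derivatives.

Fix $y$. By (10)–(12) and Fatou's lemma, locally uniformly in $a$,
$$\mathbb E|\mathrm{Re}\,\Gamma|=O(\eta)\quad(a\in\operatorname{int}S),\qquad \mathbb E\,\mathrm{Im}\,\Gamma=O(\eta)\quad(a\notin S).$$
Integrate in $a$ and sum over $\eta=2^{-j}$. Almost surely, the distributional boundary value of $\Gamma(\cdot,y)$ is then imaginary on $\operatorname{int}S$ and real off $S$. By Schwarz reflection, $D=2\Gamma\sqrt R$ extends holomorphically to $\mathbb C\setminus\{b_i\}$.

Every Herglotz function is $O((1+|\lambda|^2)/\eta)$. The mean value inequality for the subharmonic function $|D|^{1/2}$ turns this into
$$D=O(|\lambda-b_i|^{-1/2})\ \text{ near }b_i,\qquad D=O(|\lambda|^{n+3/2})\ \text{ near }\infty .$$
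So $D$ is a real polynomial in $\lambda$ of degree at most $n+1$. Almost surely this holds for all rational $y$, and then for all $y$ by continuity.

Equation (13) becomes
$$D'^2-2DD''+4(V-\lambda)D^2=4R .$$
Comparing the highest powers of $\lambda$ shows that $D$ has degree $n$ and leading coefficient $\pm1$. The Herglotz property fixes the sign, and forces $D$ to alternate in sign from band to band. Thus $D=\prod_j(\zeta_j-\lambda)$, with one zero in each closed gap.

The coefficient of $\lambda^{2n}$ gives $V=\sum_ib_i-2\sum_j\zeta_j$, so $V$ is bounded. Its Weyl discs therefore shrink to points. Hence $m_\pm$ are its Weyl functions and $\Gamma$ is its Green function. This proves that $V\in\mathcal T(S)$ almost surely.

By stationarity, $\lim_m\langle\Psi_x\rangle_{V_m}=\mathbb E\langle\Psi_x\rangle_V$, and the proposition follows. ∎

## C) Solving the electrostatic problem

For the linear wall, $f_x=A(E-a)_+$ with $E=a_0-x$.

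### C.1) One band

Suppose that $A>0$ and $E\le0$, or that $A=-\alpha$ and $E\le-\alpha^2/12$. Then $G=\kappa$ satisfies conditions 1–3, because $\frac43u^{3/2}-\alpha u\ge-\alpha^3/12$ for $u\ge0$. Here $S=[0,\infty)$ and $\chi=0$.

For $A>0$ and $E>0$ we use the solution of [1]. Define $u_0,v>0$ by $u_0+v=E$ and $u_0=2A\sqrt v/\pi$. Put
$$G=\sqrt{u_0-\lambda}-\frac A\pi\arctan\frac{\sqrt v}{\sqrt{u_0-\lambda}} .$$
The relation between $u_0$ and $v$ cancels the term $\kappa^{-1}$. The next term gives $\chi=u_0^2/4+2Av^{3/2}/(3\pi)$.

On the real axis, $\mathrm{Im}\,G<0$ exactly when $a>u_0$. The real part is $0$ above $E$, equals $-A/2$ on $(u_0,E)$, and exceeds $-A/2$ below $u_0$. So the wall is regular with $S=[u_0,\infty)$, and Theorem 1(a) follows. Integrating $\chi$ over $E\in(0,a_0)$ recovers (1).

### C.2) Two bands

Let $A=-\alpha$ and $E>-\alpha^2/12$. Replacing $G(\lambda)$ by $\alpha G(\lambda/\alpha^2)$ multiplies energies by $\alpha^2$ and $\chi$ by $\alpha^4$. So we may take $\alpha=1$, and we define $s$ by $\mathcal E(s)=E$.

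The function $V=V^s$ is elliptic, with periods $s$ and $2\pi i$. Let $\wp$ be the Weierstrass function with these periods. Comparing Laurent expansions at $-i\pi$ gives
$$V(u)=2\wp(u+i\pi)-P/6 .$$
The invariant of $\wp$ is $g_2=E_4(e^{-s})/12$. By Ramanujan's identity [20], $g_2=P^2/12+P'$. The equation $\wp''=6\wp^2-g_2/2$ then reads $V''=3V^2+PV-P'$. Since $\int_0^sV=-2$, we obtain
$$\int_0^sV^2=\tfrac13(2P+sP').\tag{14}$$

Define
$$\lambda(u)=-\frac P4-\frac{V(u)}2=-\frac P6-\wp(u+i\pi),\qquad G(\lambda(u))=-\frac12\int_0^uV .$$
The map $\lambda$ sends the rectangle $0<\mathrm{Re}\,u<s/2$, $-\pi<\mathrm{Im}\,u<0$ conformally onto $\mathbb C_+$. It sends the corners $-i\pi,\ s/2-i\pi,\ s/2,\ 0$ to $\infty,\ b_1,\ b_2,\ b_3$. These $b_i$ are the band edges of the Lamé potential $V$ on the real line [12]. So $V\in\mathcal T(S)$ for $S=[b_1,b_2]\cup[b_3,\infty)$.

The function $V$ is real and monotone along each side of the rectangle. We examine the four sides in turn.

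- On $u\in[0,s/2]$, which maps to the gap, $V<0$. So $G$ is real and increases from $0$ at $b_3$ to $\frac12$ at $b_2$.
- On $u=s/2-iv$, which maps to $[b_1,b_2]$, we have $G=\frac12+\frac i2\int_0^vV(s/2-iv')\,dv'$. The integrand is increasing. Its integral over $[0,\pi]$ vanishes, because it is even and $\tanh(u/2)$ has period $2\pi i$. So $\mathrm{Re}\,G=\frac12$, and $\mathrm{Im}\,G<0$ inside the band.
- On $\mathrm{Im}\,u=-\pi$, which maps to $(-\infty,b_1)$, $V>0$. So $G$ is real and larger than $\frac12$.
- On $u=-iv$, which maps to $(b_3,\infty)$, $V<0$. So $\mathrm{Re}\,G=0$ and $\mathrm{Im}\,G<0$.

This proves condition 2.

For condition 1, put $w=u+i\pi$. Near $w=0$, $G$ is real for real $w$ and imaginary for imaginary $w$, so it is odd. The expansion $\wp=w^{-2}+g_2w^2/20+\cdots$ gives
$$G=\frac1w+\frac{Pw}{12}-\frac{g_2w^3}{60}+\cdots,\qquad\kappa=\frac1w+\frac{Pw}{12}+\Big(\frac{g_2}{40}-\frac{P^2}{288}\Big)w^3+\cdots .$$
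So condition 1 holds, with
$$\chi=\frac{P^2}{144}-\frac{g_2}{12}=-\frac{P'(s)}{12}.\tag{15}$$

For condition 3, note that $-V\,du$ is a probability measure on $[0,s/2]$. By (14),
$$\int_0^{s/2}\lambda(u)\,(-V(u))\,du=-\frac P4+\frac14\int_0^sV^2=\mathcal E(s)=E .$$
In particular $b_2<E<b_3$. An integration by parts then gives $U(b_2)=2\int_{b_2}^{b_3}G\,da=E-b_2$. Thus $U+f$ vanishes at $b_2$ and at $b_3$.

Its derivative is $\mathbf 1_{\{a<E\}}-2\,\mathrm{Re}\,G$. This is zero on both bands, negative below $b_1$, positive on $(b_2,E)$ and negative on $(E,b_3)$. Condition 3 follows, and Theorem 4 gives Theorem 1(b). ∎

### C.3) The free energy and its singularity

Keep $\alpha=1$. By Theorem 4, (15) and $\mathcal E'=sP''/12$,
$$\Sigma(-1,\mathcal E(s))=\frac1{144}\int_s^\infty uP'(u)P''(u)\,du=-\frac1{288}\Big[sP'^2+\int_s^\infty P'^2\Big].$$
Chazy's equation for $E_2$ [20] reads $P'''=\frac32P'^2-PP''$ in our variable. Equivalently, $(P''+PP')'=\frac52P'^2$. This evaluates the last integral. Together with the scaling $\Sigma(-\alpha,a_0)=\alpha^6\Sigma(-1,a_0/\alpha^2)$, it proves (2).

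The modular transformation of $E_2$ [20] is
$$P(s)=\frac{12}s-\frac{4\pi^2}{s^2}P(4\pi^2/s).$$
Put $\tilde P=12/s-4\pi^2/s^2$. As $s\to0$,
$$P-\tilde P\sim96\pi^2s^{-2}e^{-4\pi^2/s},$$
and all derivatives of this difference are exponentially small.

With $\tilde P$ in place of $P$, the equation $\mathcal E(s)=E$ has the solution $\tilde s=\pi^2/(1+\sqrt{1+\pi^2E})$. The right side of (2) becomes
$$-\frac{4\pi^4}{15\tilde s^5}+\frac{5\pi^2}{6\tilde s^4}-\frac2{3\tilde s^3}=\Sigma_0(-1,E).$$
So $s-\tilde s$ and $\Sigma-\Sigma_0$, with all their $E$-derivatives, are $O(e^{-c\sqrt E})$ as $E\to\infty$. By scaling, $\Sigma$ is infinitely differentiable at $A=0$.

For the precise asymptotics, observe that
$$-\partial_E\Sigma(-1,E)=\frac{P'(s)}{12}=\max_{u>0}\frac{E+P(u)/12}{u},$$
with the maximum attained at $u=s$. The same identity holds for $\Sigma_0$, $\tilde P$ and $\tilde s$. Testing each maximum at the other's maximizer gives
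$$\frac{(P-\tilde P)(\tilde s)}{12\tilde s}\le-\partial_E(\Sigma-\Sigma_0)\le\frac{(P-\tilde P)(s)}{12s}.$$
Both bounds are asymptotic to $\frac8\pi E^{3/2}e^{-4-4\pi\sqrt E}$. Integrating from $E$ to $\infty$ gives
$$\Sigma-\Sigma_0\sim\frac4{\pi^2}E^2e^{-4-4\pi\sqrt E}.$$
Rescaling proves (3), and hence Theorem 2. ∎

### C.4) Every torus occurs

This construction is the layer decomposition of Buyarov and Rakhmanov [14], run backwards. Let $S$ be any finite-band set, and fix $X>\max(1,b_{2n+1}+2)$.

For $0\le y\le X$, let $K_y$ be a family of $n$-gap sets with $K_1=S+1$, whose edges move at a small constant speed so as to shrink every band. For $y>X$, put $K_y=[y,\infty)$. Write $\Theta_y$ and $\gamma_y$ for the functions associated with $K_y$. Define
$$\hat G_x(\lambda)=\sqrt{X-\lambda}+\int_x^X\Theta_y'(\lambda)\,dy\quad(x\le X),\qquad\hat G_x(\lambda)=\sqrt{x-\lambda}\quad(x>X).$$

The inverse square-root singularities of $\Theta_y'$ move with $y$, so $\hat G_x$ is continuous up to the real axis. By (4), $\hat G_x=\sqrt{x-\lambda}+O(\kappa^{-3})$. Its density is positive on the interior of $K_x$ and zero off $K_x$.

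The potentials $\hat U_x(a)=2\int_a^\infty\mathrm{Re}\,\hat G_x$ satisfy
$$\hat U_x-\hat U_0=2\int_0^x\gamma_y\,dy .$$
For $x>0$ this is nonnegative and vanishes exactly on $K_x$.

Take $f=-\min(\hat U_0,C)$ with $C>\sup_{K_0}\hat U_0$. This is a wall. For every $x>0$, the function $\hat G_x(\cdot+x)$ shows that $f_x$ is regular with support $K_x-x$. That support has $n$ gaps for all $x<X$, and it equals $S$ at $x=1$. ∎

## D) Conditioning on the lowest eigenvalues: proof of Corollary 3

Put $t=k$, $F(\alpha,a)=-\Sigma(-\alpha,a)$, and
$$Y(a)=\frac1k\sum_i(a-\lambda_i)_+,\qquad\bar\lambda=\frac1k\sum_{i\le k}\lambda_i .$$
The event in question is $\mathcal A=\{\bar\lambda\le\sigma(s)\}$.

Parametrize $a=\alpha^2\mathcal E(s)$, and define $\nu=\alpha^{-1}\partial_aF=\alpha^3P'(s)/12$. Homogeneity gives $\alpha\partial_\alpha F=6F-2a\partial_aF$. Together with (2), this yields
$$a-\partial_\alpha F/\nu=\nu^{2/3}\sigma(s),\qquad\alpha\partial_\alpha F-F=\nu^2\,\mathcal I(s).\tag{16}$$
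The parameters in the corollary are those with $\nu=1$.

*Monotonicity of $\sigma$.* The function $F$ is jointly convex in $(\alpha,\alpha a)$, by Hölder's inequality and the convexity of $\sum_i(\alpha a-\alpha\lambda_i)_+$ in these variables. Hence $\min_a(F-\alpha a)$ is convex in $\alpha$. The minimum is attained at $\nu=1$, and by (16) its derivative is $-\sigma(s)$.

Since $\alpha=(12/P')^{1/3}$ increases with $s$, the function $\sigma$ is nonincreasing. It is analytic, and the expansions of $P$ at $0$ and $\infty$ give the stated limits. So it is strictly decreasing.

*Upper bound.* Take $\nu=1$, and let $\mathbb Q$ be the corresponding tilted measure. On $\mathcal A$,
$$Y(a)\ge a-\bar\lambda\ge\partial_\alpha F .$$
So for any events $\mathcal B_k$, Theorem 2 and (16) give
$$\mathbb P(\mathcal A\cap\mathcal B_k)\le e^{-\frac\beta2k^2(\mathcal I(s)+o(1))}\,\mathbb Q(\mathcal B_k).\tag{17}$$

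*Lower bound.* Choose $s'>s$, and then $\nu'>1$ so close to $1$ that $\nu'^{2/3}\sigma(s')<\sigma(s)$. Let $(\alpha',a')$ be the corresponding parameters, and $\mathbb Q'$ the tilted measure. Differentiability of $F$ in $\alpha$ shows that $Y(a')\to\partial_\alpha F(\alpha',a')$ in $\mathbb Q'$-probability.

Let $N=\#\{i:\lambda_i<a'\}$. By convexity, $Y(a'\pm\delta)-Y(a')\ge\pm\delta N/k$. Therefore
$$\mathbb E_{\mathbb Q'}\,e^{\pm\frac\beta2\alpha'\delta kN}\le e^{\frac\beta2k^2[F(\alpha',a'\pm\delta)-F(\alpha',a')+o(1)]}.$$
Differentiability of $F$ in $a$ now gives $N/k\to\nu'$ in $\mathbb Q'$-probability.

With $\mathbb Q'$-probability tending to one, we have $N\ge k$. In that case $\bar\lambda$ is at most the mean of the $N$ lowest eigenvalues. That mean is $a'-kY(a')/N$, which tends to $\nu'^{2/3}\sigma(s')$ by (16). Hence $\mathbb Q'(\mathcal A)\to1$.

Undoing the tilt gives
$$\mathbb P(\mathcal A)\ge e^{-\frac\beta2k^2(\nu'^2\mathcal I(s')+o(1))}.$$
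Letting $\nu'\downarrow1$ and $s'\downarrow s$ proves the stated rate.

Finally, (17) now reads $\mathbb P(\mathcal B_k\mid\mathcal A)\le e^{o(k^2)}\mathbb Q(\mathcal B_k)$. The exceptional events of Theorem 1(b) have $\mathbb Q$-probability at most $e^{-ck^2}$, so that theorem holds under the conditioning as well. ∎
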